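# Learning Nonlinear Cyclic Causal Models with Latent Variables from Two-Variable Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which experiments determine a causal system that may be nonlinear, may contain feedback, and may be confounded in an unknown way. Each of $n$ bounded variables is a smooth function of the others and of one disturbance, in which it is increasing. The disturbances have an unknown positive Lipschitz joint density. We prove that experiments on at most two variables at a time identify the entire model, including its graph and the outcome of every larger intervention. No parametric form, sparsity, faithfulness or independence is assumed. The mechanisms depend on the experimental densities in a Lipschitz manner, so they can be learned at a polynomial rate. Two variables cannot be replaced by one: from passive observation and all single-variable experiments, no estimator attains any polynomial rate, and a design with at most two targets per experiment must contain a constant fraction of all pairs. We also show that the pair condition of the linear theory characterizes identifiability for acyclic models of this kind, but not for cyclic ones.

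**Keywords:** causality, randomized experiments, nonparametric identification, structural equation models, latent confounders, cycles

## 1. Introduction

A causal model is useful to the extent that it predicts experiments that have not been performed. A system of $n$ variables admits $2^n$ choices of intervention targets, while an experimenter can rarely control more than a few variables at once. The obvious way to measure the mechanism of a variable is to randomize all the others, and this is usually out of reach.

For linear systems, Hyttinen et al. (2012) showed that much less is needed, even with feedback and latent confounding. The coefficients are identified exactly when the experiments satisfy the *pair condition*: for each ordered pair of variables, some experiment randomizes the first and leaves the second alone. In particular, single-variable experiments suffice. They named linearity as their main restriction and asked how far the condition extends to other model families. It was already known to hold for acyclic noisy-or models (Hyttinen et al., 2011).

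Later nonlinear results have given up part of this generality. Saengkyongam and Silva (2020) identify joint effects from single-variable experiments in acyclic models with additive Gaussian disturbances. Kekić et al. (2025) instead assume an additive outcome mechanism. Methods that allow nonlinearity, cycles and confounding together recover equivalence classes of graphs under faithfulness (Forré and Mooij, 2018; Sethuraman and Fekri, 2025), and the latter authors leave open which interventions give exact recovery. If only conditional independences are used, even an unconfounded cyclic graph can require an experiment on $n-1$ variables (Mokhtarian et al., 2023). In econometrics, nonparametric simultaneous equations have been identified when each disturbance is combined with an observed instrument in an index (Matzkin, 2008; Berry and Haile, 2018).

The underlying difficulty was pointed out by Benkard and Berry (2006). The way a multivariate distribution changes with an exogenous variable does not reveal how individual units move, since any measure-preserving rearrangement of the units is invisible. A causal order removes this ambiguity, and so does linearity. We assume neither.

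In this paper we show that a second intervened variable removes it as well. From the linear model we retain that latent causes enter each equation through one scalar disturbance. The mechanisms and the joint distribution of the disturbances are otherwise subject only to regularity conditions. Experiments on one and two variables then identify the model and allow it to be learned at a polynomial rate, whereas single-variable experiments allow no polynomial rate. To our knowledge, this is the first identification result from experiments of bounded size in which both the cyclic mechanisms and the confounding are nonparametric.

Section 2 defines the model. Section 3 examines the pair condition and gives our sufficient and our necessary condition. Section 4 turns these into a learning method and bounds on its accuracy. Section 5 treats unbounded variables and shows why scalar disturbances are needed, and Section 6 concludes. The proofs are in the appendices.

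## 2. Model

We first describe the structural equations (Section 2.1) and then their behavior under intervention (Section 2.2). Variables are indexed by $\mathcal V=\{1,\dots,n\}$, subscripts select coordinates, and $\|\cdot\|$ is the supremum norm.

### 2.1 Nonlinear Cyclic Model with Latent Variables

Each variable takes values in $[0,1]$ and is generated by

$$x_j:=f_j(x_{\mathcal V\setminus j},e_j),$$

where $f_j$ is an increasing bijection of $[0,1]$ in its last argument. Solving for the disturbance gives $e_j=g_j(x)$. The map $g=(g_1,\dots,g_n)$ plays the role of the matrix $\mathbf I-\mathbf B$ in the linear model $x:=\mathbf Bx+e$.

**Definition 1 (Nonlinear Cyclic Model with Latent Variables)** *A model is a pair $M=(g,q)$. The mechanism map $g:[0,1]^n\to[0,1]^n$ is $C^2$, with $\partial_jg_j>0$, and $g_j(x)=x_j$ whenever $x_j\in\{0,1\}$. The disturbance vector $e$ has a positive Lipschitz density $q$ on $[0,1]^n$.*

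The graph has an edge $i\to j$, for $i\ne j$, if $g_j$ depends on $x_i$. It may be complete. Confounding is represented by dependence among the disturbances, which may involve all of them jointly.

The scale of a variable is immaterial. For example, let $\sigma$ be the logistic function and consider the real-valued network $z_j:=F_j(\sigma(z_{\mathcal V\setminus j}))+\xi_j$, with each $F_j$ of class $C^2$ on the closed cube. In the coordinates $x=\sigma(z)$ and $e=\sigma(\xi)$, its mechanisms $g_j=x_j/(x_j+(1-x_j)\exp F_j)$ have the required form.

An increasing relabeling of a disturbance has no observable consequence. We fix the labels by a normalization of Matzkin (2003), letting $e_j$ be the value that $x_j$ would take if all other variables were held at zero.

**Definition 2 (Canonical Model)** *A model is canonical if $g_j(x)=x_j$ whenever $x_{\mathcal V\setminus j}=0$.*

Replacing $e_j$ by $f_j(0,e_j)$ makes any model canonical.

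### 2.2 Experiments

An experiment is given by its set $J\subseteq\mathcal V$ of intervened variables, and we always write $U=\mathcal V\setminus J$. The values $x_J$ are drawn independently of $e$, from a distribution with full support. The remaining variables settle at a solution of $g_U(x)=e_U$. Each unit is measured once, in one experiment.

Let $D_Ug$ be the principal submatrix of the Jacobian indexed by $U$. The following is the weak stability assumption of the linear theory, imposed at each point.

**Definition 3 (Weak Stability)** *A model is weakly stable if $\det D_Ug(x)\ne0$ for all $U$ and $x$.*

**Lemma 4 (Equilibrium)** *In a weakly stable model, the map $\Gamma^J(x)=(x_J,g_U(x))$ is a diffeomorphism of the cube. Its inverse $X^J$ satisfies $X^J_j(y)=0$ if and only if $y_j=0$. In experiment $J$, the density of $x_U$ given $x_J$ is*

$$p_J(x)=q_U(g_U(x))\det D_Ug(x),\tag{1}$$

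*where $q_U$ is the marginal density of $e_U$.*

Thus $X^J(y)$ is the response of a unit with disturbances $y_U$ to the intervention values $y_J$. We set $p_{\mathcal V}=1$.

From now on all models are canonical and weakly stable. A set $\mathcal E$ of experiments *identifies the mechanisms* if any two models with the same densities $p_J$, $J\in\mathcal E$, have the same $g$. For quantitative statements we use

$$d_{\mathcal E}(M,\tilde M)=\max_{J\in\mathcal E}\|p_J-\tilde p_J\|.$$

We write $\mathcal M_L$ for the class of models in which $q$ and all principal minors of the Jacobian are at least $1/L$, while $q$, its Lipschitz constant, and the first and second partial derivatives of $g$ are bounded by $L$. Every model belongs to some $\mathcal M_L$.

## 3. Identifiability

We first determine what remains of the pair condition (Section 3.1). We then strengthen it to a sufficient condition (Section 3.2), and show that stable identification requires experiments on more than one variable (Section 3.3).

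### 3.1 The Pair Condition

**Definition 5 (Pair Condition; Hyttinen et al., 2012)** *A set of experiments satisfies the pair condition if for all $i\neq u$ it contains some $J$ with $i\in J$ and $u\notin J$.*

**Theorem 6 (Scope of the Pair Condition)**

1. *The pair condition is necessary for identifying the mechanisms, even among acyclic models.*
2. *Among acyclic models it is sufficient, without knowledge of the causal order.*
3. *Among all models it is not sufficient, even if the disturbances are known to be independent.*

The counterexample for the third part has four variables. It applies, for instance, to the design of four experiments on six variables in Section 4.2 of Hyttinen et al. (2012).

### 3.2 Sufficiency

Consider two variables and an intervention on $x_1$. As $x_1$ varies, each unit keeps its rank in the distribution of $x_2$, and this identifies its response. With more variables, what a unit keeps is its rank among the units that share all its *other disturbances*. We cannot condition on these, since they are unknown functions of $x$. The required conditional density can nevertheless be measured.

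**Lemma 7 (Density Ratio)** *Fix $J$ and $j\in U$, and write $X=X^J$ and $\pi_j=p_J/p_{J\cup\{j\}}$. Then*

$$\pi_j(X(y))\,\partial_jX_j(y)=\frac{q_U(y_U)}{q_{U\setminus j}(y_{U\setminus j})}.\tag{2}$$

The right-hand side is unknown, but it does not depend on the intervention values $y_J$. Let $y^\circ$ be $y$ with these values set to zero. Then

$$\partial_jX_j(y)=\frac{\pi_j(X(y^\circ))}{\pi_j(X(y))}\,\partial_jX_j(y^\circ),\qquad j\in U.\tag{3}$$

The distribution of the disturbances has dropped out. Moreover, each unknown function in Equation 3 is differentiated in only one coordinate, and it vanishes when that coordinate is zero. Systems of this form go back to Darboux (1910), and they have unique solutions for the same reason as ordinary differential equations. So the responses at $y_J=0$ determine the responses at all $y_J$, however strong the feedback is.

It remains to find the responses at $y_J=0$. For $S\subseteq\mathcal V$, define the face

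$$F_S=\{x\in[0,1]^n:x_k=0\text{ for all }k\notin S\}.$$

By Lemma 4, $X$ maps each face onto itself, so Equation 3 is a closed system on each face. If $J$ meets $S$, then $y^\circ$ lies in a strictly smaller face. We can therefore start on the coordinate axes, where a canonical model is known, and work upward one dimension at a time. To recover $g_u$ on $F_S$ we need an experiment that meets $S$ and leaves $u$ alone. The pair condition supplies one.

**Definition 8 (Extended Pair Condition)** *An experiment $J\in\mathcal E$ is extended in $\mathcal E$ if $J\cup\{j\}\in\mathcal E\cup\{\mathcal V\}$ for every $j\notin J$. The set $\mathcal E$ satisfies the extended pair condition if its extended experiments satisfy the pair condition.*

**Theorem 9 (Identifiability–Sufficiency)** *If $\mathcal E$ satisfies the extended pair condition, then it identifies the mechanisms. More precisely, there is a constant $C=C(n,L)$ such that*

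$$\|g-\tilde g\|\le C\,d_{\mathcal E}(M,\tilde M)\qquad\text{for all }M,\tilde M\in\mathcal M_L.\tag{4}$$

*If $\mathcal E$ also contains the passive experiment $J=\emptyset$, then $q$ is identified. In that case, for every intervention, of any size and at any values, the distribution functions of the two models differ by at most $C\,d_{\mathcal E}(M,\tilde M)$.*

The experiments on one and two variables satisfy the condition, because every singleton is extended. Since $g$ is identified, so are the graph and all unit-level counterfactuals. A unit passively observed at $x$ would have responded to the intervention $x_J:=c$ with $X^J(c,g_U(x))$.

### 3.3 Necessity

With passive data and single-variable experiments, Lemma 7 is available for $J=\emptyset$. There is then no intervention value to vary, and the unknown right-hand side of Equation 2 cannot be eliminated as above. The next theorem shows that no other argument can give an estimate like Equation 4.

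**Definition 10 (Triple Condition)** *A set of experiments satisfies the triple condition if, for any three distinct variables, some experiment intervenes on exactly two of them.*

**Theorem 11 (Stable Identifiability–Necessity)** *There is an absolute constant $L_0$ with the following property. Suppose that $\mathcal E$ violates the triple condition, and let $k$ be any positive integer. Then for all sufficiently small $\delta>0$ there are models $M^+,M^-\in\mathcal M_{L_0}$ with*

$$\|g^+-g^-\|\ge\delta\qquad\text{and}\qquad d_{\mathcal E}(M^+,M^-)\le\delta^k.$$

*Under some intervention on two variables, their distribution functions differ by at least $\delta/(2L_0)$.*

Thus Equation 4 fails even if its right-hand side is raised to an arbitrarily small positive power. The two models arise by adding a weak, rapidly oscillating feedback to an acyclic model, with opposite signs. A change in the confounding hides the oscillation from passive observation. In each single-variable experiment, the contributions of the two remaining mechanisms cancel to any desired order. Bounding more derivatives of $g$ and $q$ does not help (Appendix D).

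## 4. Learning Method

### 4.1 Algorithm

Algorithm 1 carries out the argument of Section 3.2 when the densities are given.

> **Algorithm 1** Reconstruction over faces
>
> 1. Set $g(x)=x$ on the coordinate axes, and $g_j(x)=0$ wherever $x_j=0$.
> 2. Visit the sets $S$ with $|S|\ge2$ in order of size. For each extended experiment $J$ with $\emptyset\ne J\cap S\ne S$:
>
>    (a) Invert $\Gamma^J$ on $F_{S\setminus J}$, where it is already known. For $j\in S\setminus J$ and $y\in F_S$, compute $\kappa_j(y)=\pi_j(X(y^\circ))\,\partial_jX_j(y^\circ)$.
>
>    (b) Starting from $X(y)=y$ on $F_S$, iterate to convergence
>    $$X_j(y)\leftarrow\min\Big\{1,\int_0^{y_j}\frac{\kappa_j(y^{j,t})}{\pi_j(X(y^{j,t}))}\,dt\Big\},\qquad j\in S\setminus J,$$
>    where $y^{j,t}$ is $y$ with its $j$th coordinate replaced by $t$.
>
>    (c) Invert $X$ to obtain $g_j$ on $F_S$ for $j\in S\setminus J$.
> 3. If passive data are available, obtain $q$ from Equation 1.

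The iteration converges geometrically to the true response (Appendix C.3). No search over graphs is involved.

### 4.2 Finite Samples

With finite samples we estimate each $p_J$ by a histogram and select a model in $\mathcal M_L$ that nearly minimizes the largest discrepancy from these histograms.

**Theorem 12 (Convergence Rate)** *Suppose that $N$ observations are taken in each experiment of $\mathcal E$, and that $N$ is sufficiently large.*

1. *Let $\mathcal E$ satisfy the extended pair condition, and let the intervention values be uniformly distributed. For every model in $\mathcal M_L$, with probability at least $1-1/N$, the estimator above satisfies*
$$\|\hat g-g\|\le C(n,L)\,(\log N/N)^{1/(n+2)}.$$
2. *Let $\mathcal E$ violate the triple condition, and fix $L\ge L_0$ and $a>0$. For every estimator there is a model in $\mathcal M_L$ under which $\|\hat g-g\|\ge N^{-a}$ with probability at least $1/3$. This holds even if the intervention values are chosen adaptively.*

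Suppose that all experiments have at most two targets. The triple condition then says that the omitted pairs form a triangle-free graph. By Mantel's theorem, such a graph has at most $\lfloor n^2/4\rfloor$ edges. We arrive at our main result.

**Corollary 13 (Two-Variable Experiments)** *Let $n\ge3$ and $L\ge L_0$. The experiments on at most two variables identify every model, and the mechanisms can be learned from them at a polynomial rate, uniformly over $\mathcal M_L$. No polynomial rate is attainable from experiments on at most one variable. Any design with at most two targets per experiment that attains a polynomial rate contains at least $\lfloor(n-1)^2/4\rfloor$ of the $n(n-1)/2$ pairs.*

## 5. Extensions

The induction over faces uses only the lower end of each variable's range, and the densities may vanish or diverge there. A different starting point is available if the model is linear far from the origin. Definitions 1 and 2 can accordingly be replaced by either of the following classes. In both, $g$ is $C^2$, $\partial_jg_j>0$, and every $\Gamma^J$ is assumed to be a diffeomorphism of the state space.

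**(A) Nonnegative variables.** The state space is $[0,\infty)^n$, $g_j=0$ exactly where $x_j=0$, and the model is canonical. The density is $q(e)=c(e)\prod_jm_j(e_j)$, where $c$ is positive, bounded and Lipschitz. Each $m_j$ is an unknown positive $C^1$ density on $(0,\infty)$ with $\liminf_{t\to0}tm_j'(t)/m_j(t)>-1$.

**(B) Models that are linear outside a bounded set.** The state space is $\mathbb R^n$. Outside an unknown bounded set, $g(x)=(\mathbf I-\mathbf B)x$ for an unknown $\mathbf B$ with zero diagonal. The density $q$ and its marginals are positive and locally Lipschitz.

Class (A) covers multiplicative equations $x_j:=F_j(x_{\mathcal V\setminus j})e_j$ with gamma, Weibull or log-normal factors $m_j$. Class (B) contains all weakly stable linear Gaussian models.

**Theorem 14 (Unbounded Variables)** *Within each of the classes (A) and (B), the extended pair condition suffices to identify the mechanisms.*

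The assumption of one disturbance per equation cannot be dropped. Unrestricted latent variables are known to force experiments on $n-1$ variables (Eberhardt, 2013), and here a single additional latent bit $s=\pm1$ already does so.

To see this, let $\rho$ and $\beta$ be smooth densities on $[0,1]$ with disjoint supports, and let $\delta>0$ be small. Set $x_k=e_k$ for $k<n$, and give $(s,e_1,\dots,e_{n-1})$ the density $\frac12(1+s\delta\prod_{k<n}\rho(e_k))$. Let $x_n$ solve

$$e_n=x_n+s\delta\,x_n(1-x_n)\prod_{k<n}\beta(x_k),$$

with $e_n$ independent and uniform. If the passively observed variables are $W\cup\{n\}$, where $n\notin W$, summing over $s$ gives the density

$$1+\delta^2(1-2x_n)\prod_{k<n}\beta(x_k)\prod_{k\in W}\rho(x_k).$$

This equals one unless $W=\emptyset$. The density is also one whenever $x_n$ is intervened on. Hence only the experiment on all of $x_1,\dots,x_{n-1}$ distinguishes the system from $n$ unrelated uniform variables.

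## 6. Conclusion

We have shown that a system with feedback and latent confounding can be identified from small experiments without any parametric assumption. Giving up linearity costs one additional target per experiment. Two targets suffice for every $n$, and fewer do not suffice for learning at a polynomial rate.

Some questions remain. Theorem 11 rules out every Hölder estimate and every polynomial rate for single-variable experiments, but it does not decide whether their *exact* distributions determine the model. For larger experiments there is a gap between our necessary and our sufficient conditions. The proofs use regularity at one end of each variable's range, or linearity at infinity, and do not cover arbitrary tails. Finally, our rate and constants deteriorate with $n$, so applications to large systems will need further structure, such as sparsity.

## Appendix A. Proofs of Lemma 4 (Equilibrium) and Lemma 7 (Density Ratio)

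Since $g_j$ vanishes on $\{x_j=0\}$, the Jacobian at the origin is diagonal, with positive entries. By weak stability and continuity, all principal minors are then positive everywhere.

A differentiable map on a rectangle is injective if all principal minors of its Jacobian are everywhere positive (Gale and Nikaido, 1965). Hence $x_U\mapsto g_U(x)$ is injective for each $x_J$. It is onto $[0,1]^U$, by Brouwer's theorem applied to $x_U\mapsto(f_j(x_{\mathcal V\setminus j},e_j))_{j\in U}$. So $\Gamma^J$ is a bijection of the cube with invertible derivative, and therefore a diffeomorphism. Its $j$th coordinate vanishes exactly when $x_j=0$. Equation 1 is the change of variables formula.

For Lemma 7, Cramer's rule gives, at $x=X(y)$,

$$\partial_jX_j(y)=\big[(D_Ug)^{-1}\big]_{jj}=\frac{\det D_{U\setminus j}\,g}{\det D_Ug}.$$

By Equation 1, multiplying by $p_J(x)/p_{J\cup\{j\}}(x)$ cancels both determinants and leaves Equation 2. ∎

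## Appendix B. Proof of Theorem 6 (Scope of the Pair Condition)

**Part 1.** Suppose that no experiment has $i\in J$ and $u\notin J$. As in the linear case, we mix the equation of $x_i$ into that of $x_u$. Put

$$\tilde g_u=g_u+\delta g_u(1-g_u)g_i,\qquad\tilde e_u=e_u+\delta e_u(1-e_u)e_i,$$

and leave the other components unchanged. For small $\delta\ne0$ this is a different canonical, weakly stable model. In each experiment either $u\in J$, or both $i$ and $u$ lie in $U$. In both cases the systems $g_U(x)=e_U$ and $\tilde g_U(x)=\tilde e_U$ are equivalent, so the data agree. If $g$ is the identity, both models are acyclic.

**Part 2.** We use conditional distribution functions, as in the theory of triangular models (Imbens and Newey, 2009; Nasr-Esfahany et al., 2023). Let $M$ and $\tilde M$ be acyclic with equal data, and use induction on $n$. The case $n=1$ is Definition 2.

Let $s$ have no children in $M$. Suppose it has children in $\tilde M$, and let $j$ be the first of them in a causal order of $\tilde M$. Choose $J$ with $s\in J$ and $j\notin J$, and let $P$ consist of the members of $U$ that precede $j$.

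Under $\tilde M$, the conditional distribution function of $x_j$ given $x_P$ and $x_J$ is $\tilde Q(\tilde g_j(x)\mid\tilde g_P(x))$. Here $\tilde Q$ is the conditional distribution function of the corresponding disturbances, which is strictly increasing in its first argument. Since $\tilde g_j$ depends on $x_s$ and $\tilde g_P$ does not, the data depend on $x_s$. Under $M$ they do not, which is a contradiction.

Thus $s$ has no children in either model. Deleting it and applying the induction hypothesis gives $g_k=\tilde g_k$ for all $k\ne s$. For each $i\ne s$, choose $J$ with $i\in J$ and $s\notin J$. Equating the conditional distribution functions of $x_s$ given all other variables yields

$$Q(g_s\mid g_{U\setminus s})=\tilde Q(\tilde g_s\mid g_{U\setminus s}).$$

Hence $\tilde g_s\circ g^{-1}$ does not depend on $e_i$. As $i$ was arbitrary, $\tilde g_s$ is a function of $g_s$ alone. By Definition 2 that function is the identity.

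**Part 3.** Take $n=4$, $q=1$, $b(t)=t^2(1-t)^2$ and $\alpha=(1,1,-1,-1)$. Define

$$g^\pm(x)=x\pm\delta h(x),\qquad h_j(x)=\alpha_j\,b(x_j)\prod_{l\ne j}b'(x_l).$$

For small $\delta>0$ these are distinct canonical, weakly stable models. The experiments $\{1,3\},\{1,4\},\{2,3\},\{2,4\}$ satisfy the pair condition. In each of them, $U$ consists of two variables with opposite $\alpha_j$. Since $\partial_jh_j=\alpha_j\prod_lb'(x_l)$, the matrix $D_Uh$ has trace zero. Therefore $p_J^\pm=1+\delta^2\det D_Uh$ for both signs.

For the six-variable design mentioned after the theorem, assign $\alpha=1$ to $x_1,x_4$ and $\alpha=-1$ to $x_2,x_5$, and let the other two variables be isolated. ∎

## Appendix C. Proof of Theorem 9 (Identifiability–Sufficiency)

In this appendix $C$ denotes constants that depend only on $n$ and $L$, and $|\cdot|$ is the $\ell^1$ norm. On $\mathcal M_L$, the maps $\Gamma^J$ and $X^J$ and the functions $p_J$, $\pi_j$ and $1/\pi_j$ are bounded and Lipschitz with such constants.

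### C.1 An Integral Inequality

We need a standard multivariate form of Gronwall's inequality. For a continuous $\Delta\ge0$ on $F_S$, put $\|\Delta\|_\lambda=\max_ye^{-\lambda|y|}\Delta(y)$. Then

$$e^{-\lambda|y|}\int_0^{y_j}\Delta(y^{j,t})\,dt\le\|\Delta\|_\lambda\int_0^{y_j}e^{-\lambda(y_j-t)}dt\le\frac{\|\Delta\|_\lambda}{\lambda}.\tag{5}$$

Suppose that

$$\Delta(y)\le a+C\sum_{j\in S}\int_0^{y_j}\Delta(y^{j,t})\,dt\qquad\text{on }F_S.\tag{6}$$

With $\lambda=2nC$, Equation 5 gives $\|\Delta\|_\lambda\le a+\frac12\|\Delta\|_\lambda$. Hence $\Delta\le2ae^{\lambda n}$.

### C.2 Induction over Faces

Let $\eta=d_{\mathcal E}(M,\tilde M)$. We prove by induction on $|S|$ that $|g-\tilde g|\le C\eta$ on $F_S$. For $|S|\le1$, both maps are the identity on $F_S$.

Let $|S|\ge2$. The components outside $S$ vanish on $F_S$ in both models, so fix $u\in S$. Choose $i\in S\setminus\{u\}$ and an extended experiment $J$ with $i\in J$ and $u\notin J$. We omit the superscript $J$. Because $J$ is extended, $\|\pi_j-\tilde\pi_j\|\le C\eta$ for all $j\in U$.

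The face $F_{S\setminus J}$ is strictly smaller than $F_S$. For $y$ in this smaller face, the point $\tilde x=\tilde X(y)$ lies in the same face. The induction hypothesis thus gives

$$|X(y)-\tilde X(y)|=|X(\tilde\Gamma(\tilde x))-X(\Gamma(\tilde x))|\le C\eta\qquad\text{on }F_{S\setminus J}.\tag{7}$$

Now let $y\in F_S$ and $\Delta(y)=|X(y)-\tilde X(y)|$. Only coordinates $j\in S\setminus J$ contribute to $\Delta$. For such a $j$, define

$$Z(t)=X_j((y^\circ)^{j,t}),\qquad R(t)=\frac{\pi_j(X((y^\circ)^{j,t}))}{\pi_j(X(y^{j,t}))},$$

and define $\tilde Z$ and $\tilde R$ in the same way. Since $X_j$ vanishes at $y_j=0$, Equation 3 gives $X_j(y)=\int_0^{y_j}RZ'\,dt$. Therefore

$$X_j(y)-\tilde X_j(y)=\int_0^{y_j}R\,(Z-\tilde Z)'\,dt+\int_0^{y_j}(R-\tilde R)\,\tilde Z'\,dt.$$

The function $R$ is bounded and Lipschitz, and $|Z-\tilde Z|\le C\eta$ by Equation 7. Integration by parts thus bounds the first integral by $C\eta$. In the second integral, $|\tilde Z'|\le C$. Equation 7 and the bound on $\pi_j-\tilde\pi_j$ give

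$$|R(t)-\tilde R(t)|\le C\eta+C\Delta(y^{j,t}).$$

Summing over $j$ yields Equation 6 with $a=C\eta$. Hence $\Delta\le C\eta$ on $F_S$.

Finally, for $x\in F_S$ put $y=\Gamma(x)\in F_S$. Since $u\in U$,

$$|\tilde g_u(x)-g_u(x)|\le|\tilde\Gamma(X(y))-\tilde\Gamma(\tilde X(y))|\le C\eta.$$

This completes the induction. The case $S=\mathcal V$ is Equation 4. Any two models lie in a common class $\mathcal M_L$, so the mechanisms are identified.

### C.3 Predictions and Algorithm 1

If $\emptyset\in\mathcal E$, then $g$ and $p_\emptyset$ determine $q$ by Equation 1.

For the predictions, couple passive samples of the two models so that they equal a common value $x$ with probability at least $1-\eta$. On this event, the responses $X^J(c,g_U(x))$ and $\tilde X^J(c,\tilde g_U(x))$ to an arbitrary intervention differ by at most $C\eta$. This follows from Equation 4 and the argument for Equation 7. As $p_J$ is bounded, the distribution functions also differ by at most $C\eta$. ∎

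The update in Step 2(b) of Algorithm 1 maps continuous self-maps of $F_S$ to continuous self-maps of $F_S$. Since $\kappa_j$ is bounded and $1/\pi_j$ is Lipschitz, Equation 5 shows that it is a contraction in $\|\cdot\|_\lambda$ for large $\lambda$. By Equation 3, the true response is its fixed point.

## Appendix D. Proof of Theorem 11 (Stable Identifiability–Necessity)

Let all variables outside the offending triple be isolated, independent and uniform. It then suffices to treat $n=3$, with the passive experiment and the three single-variable experiments.

We translate the cubes of both $x$ and $e$ to $[-\frac12,\frac12]^3$. Put $\delta=\varepsilon^9$ and $s=1+\varepsilon^2$, and fix an integer $K>9k$. Implied constants may depend on $K$ but not on $\varepsilon$. The construction adapts the localized approximate solutions of Hörmander (1960) and the expansions of nonlinear geometric optics (see Rauch, 2012).

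### D.1 The Base Model

Take a smooth acyclic canonical mechanism map $G$ that near the center equals

$$G_1=x_1,\qquad G_2=x_2+(1+s)x_1,\qquad G_3=x_3+(1+s)x_1+2x_2.$$

To obtain one, set $G_j=x_j+\chi(x_j)\ell_j(x_1,\dots,x_{j-1})$. Here $\chi$ is a bump function that equals one near zero and vanishes near $\pm\frac12$. The function $\ell_j$ is the required linear form times a fixed cutoff, so narrow that $\|\chi'\|\|\ell_j\|\le\frac12$. The Jacobian is then triangular, with diagonal entries at least $\frac12$.

Fix a smooth density $\rho$ supported in $(\frac14,\frac12)$. Let $q=1+m(e_1,e_2)\rho(e_3)$, where $m$ is smooth, has integral zero, equals $e_2^2/2$ near the origin, and is small enough that $q\ge\frac12$. Choose $0<b<\frac14$ so small that, for all small $\varepsilon$, $G$ is linear on the preimage of $B=[-b,b]^3$ and

$$q_{12}=1+e_2^2/2,\qquad q_{13}=q_{23}=1\qquad\text{on }[-b,b]^2.\tag{8}$$

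We will take $g^\pm=G\pm h$, with $h$ supported inside $G^{-1}(B)$. On this set, for $|U|=2$,

$$\det D_Ug^\pm=1\pm\Lambda_Uh+\det D_Uh,$$

where

$$\begin{aligned}
\Lambda_{12}h&=\partial_1h_1-(1+s)\partial_2h_1+\partial_2h_2,\\
\Lambda_{13}h&=\partial_1h_1-(1+s)\partial_3h_1+\partial_3h_3,\\
\Lambda_{23}h&=\partial_2h_2-2\partial_3h_2+\partial_3h_3.
\end{aligned}$$

Put $P=1+(G_2^2+h_2^2)/2$. With the marginals of Equation 8, the three differences $q_U(g_U^+)\det D_Ug^+-q_U(g_U^-)\det D_Ug^-$ equal $2PE_{12}$, $2E_{13}$ and $2E_{23}$, where

$$E_{12}=\Lambda_{12}h+\frac{G_2h_2(1+\det D_{12}h)}{P},\qquad E_{13}=\Lambda_{13}h,\qquad E_{23}=\Lambda_{23}h.\tag{9}$$

### D.2 Perturbing the Mechanisms

Introduce the variables

$$w=x/\varepsilon,\qquad\theta=(x_1+x_2+x_3)/\varepsilon^4.$$

Let $\mathcal W$ be the space of real trigonometric polynomials in $\theta$ that contain only odd frequencies and whose coefficients are Schwartz functions of $w$. It is closed under differentiation, under multiplication by polynomials in $w$, and under products of an odd number of its elements. The operator $\partial_\theta$ is invertible on $\mathcal W$.

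We look for $h$ of the form

$$h=\delta\,\big(u,\;su+\varepsilon^3v,\;su+\varepsilon^3z\big),$$

where $u,v,z$ are formal power series in $\varepsilon$ with coefficients $u_l,v_l,z_l\in\mathcal W$. Write $Y=\partial_{w_2}-\partial_{w_3}$ and $\tau=w_2+2w_1$. The fraction in Equation 9 equals $\delta\varepsilon R$, with

$$R=\big(w_2+(1+s)w_1\big)(su+\varepsilon^3v)\,\frac{1+\det D_{12}h}{P}.$$

Here $\det D_{12}h$ is divisible by $\varepsilon^{10}$ and $P-1$ is divisible by $\varepsilon^2$. Both are even in $(u,v)$. Hence $R$ has coefficients in $\mathcal W$, and the coefficient of $\varepsilon^l$ in $R-\tau u$ involves only coefficients of $u$ and $v$ with index below $l$.

Substituting $\partial_j=\varepsilon^{-4}\partial_\theta+\varepsilon^{-1}\partial_{w_j}$ gives

$$\begin{aligned}
E_{12}&=\delta\varepsilon^{-1}\big[\partial_\theta v+(\partial_{w_1}-\partial_{w_2})u+\varepsilon^3\partial_{w_2}v+\varepsilon^2R\big],\\
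E_{13}&=\delta\varepsilon^{-1}\big[\partial_\theta z+(\partial_{w_1}-\partial_{w_3})u+\varepsilon^3\partial_{w_3}z\big],\\
E_{12}-E_{13}+E_{23}&=\delta\varepsilon\big[(Y+\tau)u+2\varepsilon Yv+(R-\tau u)\big].
\end{aligned}\tag{10}$$

In the coordinates $(\tau,w_1,w_2+w_3)$ we have $Y+\tau=\partial_\tau+\tau$. This operator annihilates $e^{-\tau^2/2}$ and sends the $l$th Hermite function of $\tau$ to $\sqrt{2l}$ times the preceding one. Schwartz functions are exactly those with rapidly decreasing Hermite coefficients. Hence $Y+\tau$ maps $\mathcal W$ onto $\mathcal W$.

We can now make the three brackets in Equation 10 vanish to every order. Start with

$$u_0=\exp\big(-[\tau^2+w_1^2+(w_2+w_3)^2]/2\big)\cos\theta,$$

which lies in the kernel of $Y+\tau$. At each order $l\ge1$, the third bracket prescribes $(Y+\tau)u_l$ in terms of earlier coefficients, and we choose a solution $u_l$. At each order $l\ge0$, once $u_l$ is chosen, the first two brackets determine $v_l$ and $z_l$ by inversion of $\partial_\theta$.

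Truncate the series after order $K$. The remaining errors are uniformly $O(\varepsilon^K)$. Indeed, $P\ge1$ and $P-1=O(\varepsilon^2(1+|w|^2))$, so the remainder in the expansion of $1/P$ grows only polynomially in $w$, and it is multiplied by a Schwartz function.

Finally, multiply $h$ by a fixed smooth cutoff in the variable $G(x)$, supported in the interior of $B$ and equal to one near the center. By rapid decay in $w$, this changes $h$ and each of its derivatives by less than any power of $\varepsilon$. We have obtained a smooth $h$ with

$$\|E_U\|=O(\varepsilon^K),\qquad\|h\|_{C^2}=O(\delta\varepsilon^{-8})=O(\varepsilon),\qquad h_1(0)=\delta(1+O(\varepsilon)).\tag{11}$$

### D.3 Perturbing the Confounding

Let $H=h\circ G^{-1}$, so that $g^\pm=(\mathrm{id}\pm H)\circ G$. For small $\varepsilon$, the maps $\mathrm{id}\pm H$ are diffeomorphisms that preserve $B$ and fix its complement. Let $\hat q^\pm$ be the density of $e\pm H(e)$ when $e$ has density $q$. Then $\hat q^\pm=q$ outside $B$, and $\|\hat q^\pm-q\|_{C^1}=O(\varepsilon)$. We claim that

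$$\|\hat q^+_U-\hat q^-_U\|=O(\varepsilon^K)\qquad\text{for }|U|=2.\tag{12}$$

In the variable $e/\varepsilon^4$, the displacement is $\pm\delta\varepsilon^{-4}$ times a function whose derivatives of each order are bounded uniformly in $\varepsilon$. Taylor's formula in the parameter $\delta\varepsilon^{-4}=\varepsilon^5$ therefore gives, uniformly and in multi-index notation,

$$\hat q^\pm=\sum_{|\nu|<K}\frac{(\mp1)^{|\nu|}}{\nu!}\,\partial^\nu(qH^\nu)+O(\varepsilon^{5K}).$$

The coefficients are found by expanding $\int\varphi(e+tH(e))q(e)\,de$ in $t$ for test functions $\varphi$.

Only terms with odd $|\nu|$ survive in $\hat q^+-\hat q^-$. Each is a finite sum of terms $a(e)\exp(\mathrm il\theta)$ with $l$ odd, where $a$ is supported inside $B$ and its derivatives of order $r$ are $O(\varepsilon^{-r})$. On $B$ we have

$$\theta=(e_1-e_2+e_3)/\varepsilon^4.$$

When such a term is integrated over any one coordinate, each integration by parts thus gains a factor $\varepsilon^3$. This proves Equation 12.

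It remains to restore the marginals of Equation 8. For $|U|=2$, let $c(U)$ be the third index and let $m_U=\hat q_U^+-q_U$. This function is supported in $[-b,b]^2$ and has integral zero. Define

$$q^\pm=\hat q^\pm-\sum_{|U|=2}m_U(e_U)\,\rho(e_{c(U)}).$$

The correction is the same for both signs. It vanishes on $B$, because $\rho$ vanishes on $[-b,b]$. For the same reason, only the term indexed by $U$ contributes to the $U$-marginal on $[-b,b]^2$. Hence $q_U^+=q_U$ on that square, and $q_U^+-q_U^-=O(\varepsilon^K)$ everywhere.

### D.4 Comparing the Models

The pairs $M^\pm=(g^\pm,q^\pm)$ are canonical models. They differ from $(G,q)$ by $O(\varepsilon)$ in $C^2\times C^1$. For small $\varepsilon$ they therefore lie in a class $\mathcal M_{L_0}$ that does not depend on $K$. We compare their densities at a point $x$.

- If $G(x)\notin B$, then $g^+=g^-=G$ near $x$, and $q^+=q^-$ at $G(x)$. The passive densities agree. By Equation 12, the single-intervention densities differ by $O(\varepsilon^K)$.
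- If $G(x)\in B$, both passive densities equal $q(G(x))\det DG(x)$, by the definition of $\hat q^\pm$. By Equations 9, 11 and 12, the single-intervention densities differ by $O(\varepsilon^K)$.

So for small $\varepsilon$ we have $d_{\mathcal E}(M^+,M^-)=O(\varepsilon^K)\le\delta^k$, while $g_1^+(0)-g_1^-(0)=2h_1(0)\ge\delta$.

Under the intervention $x_2=x_3=0$, the event $x_1\le0$ is the event $e_1\le g_1^\pm(0)$. The two densities of $e_1$ are at least $1/L_0$ and differ by $O(\varepsilon^K)$. The two probabilities thus differ by at least $\delta/(2L_0)$. ∎

Taking $\delta=\varepsilon^{4r+5}$ and $K>(4r+5)k$ gives the same conclusion with $g^\pm$ bounded in $C^{r+1}$ and $q^\pm$ bounded in $C^r$, for any $r\ge1$.

## Appendix E. Proof of Theorem 12 (Convergence Rate)

**Part 1.** With uniform intervention values, $p_J$ is the joint density of $x$ in experiment $J$. Use cubic histogram cells with side of order $r_N=(\log N/N)^{1/(n+2)}$. The bias is $O(r_N)$, because $p_J$ is Lipschitz. By Bernstein's inequality and a union bound, with probability at least $1-1/N$ the random error is $O(\sqrt{\log N/(Nr_N^n)})=O(r_N)$ in all cells of all experiments.

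Choose $\hat M\in\mathcal M_L$ whose largest discrepancy from the histograms is within $r_N$ of the infimum. The true model is a candidate, so $d_{\mathcal E}(\hat M,M)=O(r_N)$. Equation 4 gives the claim.

**Part 2.** We use Le Cam's two-point argument (see Tsybakov, 2009). Apply Theorem 11 with $k>1/a$ and $\delta=2N^{-a}$. For any experiment in $\mathcal E$ and any intervention values, the laws of one observation under $M^+$ and $M^-$ are within total variation $\delta^k$.

Coupling the observations one after another, the complete data sets agree with probability at least $1-|\mathcal E|N\delta^k$, also under adaptive choices. This probability tends to one. The events $\|\hat g-g^+\|<N^{-a}$ and $\|\hat g-g^-\|<N^{-a}$ are disjoint. For large $N$, one of them therefore has probability at most $2/3$ under its own model. ∎

## Appendix F. Proof of Theorem 14 (Unbounded Variables)

Let two models of the same class have equal data.

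### F.1 Nonnegative Variables

For an extended experiment, Equation 1 gives $\pi_j(x)=a_j(x)\,m_j(g_j(x))$, where $a_j$ is positive and locally Lipschitz on the closed orthant. So the ratio $\pi_j$, which is common to both models, extends continuously to $\{x_j>0\}$. Equation 3 then holds whenever $y_j>0$.

We follow the induction of Appendix C.2. The induction hypothesis gives $X=\tilde X$ on $F_{S\setminus J}$. Hence, for $j\in S\setminus J$,

$$\pi_j(X)\,\partial_jX_j=\pi_j(\tilde X)\,\partial_j\tilde X_j\qquad\text{on }F_S\cap\{y_j>0\}.\tag{13}$$

Restrict $y$ to a bounded box $[0,T]^S$, and let $\Delta=|X-\tilde X|$. Constants may now depend on $T$ and on the two models.

Along the line $y^{j,t}$, put $d(t)=\log(\tilde X_j/X_j)$ and $D=\max_{t\le y_j}\Delta(y^{j,t})$. Both $X_j/t$ and $\tilde X_j/t$ lie between positive constants, so $d$ is bounded. Define $\omega(\log t)=\log(tm_j(t))$. By assumption, $\omega'\ge a>0$ near $-\infty$. Since $g_j(x)/x_j$ is positive and $C^1$, Equation 13 becomes

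$$d'(t)=(\log X_j)'\Big[\exp\big\{\vartheta_1+\omega(\log t)-\omega(\log t+d+\vartheta_2)\big\}-1\Big],$$

with $|\vartheta_1|,|\vartheta_2|\le CD$ for $t\le y_j$. Choose $t_*>0$ such that both arguments of $\omega$ lie in the region $\omega'\ge a$ whenever $t\le t_*$.

Suppose that $d(t_0)>C(1+1/a)D$ for some $t_0\le\min(t_*,y_j)$. For $t\le t_0$, the bracket is then below a negative constant wherever $d\ge d(t_0)$. As $t$ decreases from $t_0$, $d$ therefore increases, and it does so without bound because $\log X_j\to-\infty$. This is impossible. The case $d(t_0)<-C(1+1/a)D$ is symmetric. Consequently,

$$|X_j-\tilde X_j|(y^{j,t})\le C'tD\qquad\text{for }t\le\min(t_*,y_j).$$

Fix $t_1\in(0,t_*]$. For $t\ge t_1$, the function $1/\pi_j$ is Lipschitz on the relevant compact set. Equation 13 then gives $|\partial_j(X_j-\tilde X_j)|\le C_{t_1}\Delta$. Combining the two ranges of $t$ and using Equation 5, we obtain

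$$\|\Delta\|_\lambda\le n\,(C't_1+C_{t_1}/\lambda)\,\|\Delta\|_\lambda.$$

Taking first $t_1$ small and then $\lambda$ large shows that $\Delta=0$. Since $T$ was arbitrary, the induction step follows.

### F.2 Models That Are Linear Outside a Bounded Set

Let $J\ne\emptyset$ be extended. For all sufficiently large $x_J$,

$$x_U=\mathbf T^Jx_J+(\mathbf I-\mathbf B_{UU})^{-1}e_U,\qquad\mathbf T^J=(\mathbf I-\mathbf B_{UU})^{-1}\mathbf B_{UJ}.$$

No probability distribution is invariant under a nonzero translation, so the data determine $\mathbf T^J$. For a weakly stable $\mathbf B$ with zero diagonal, the matrices $\mathbf T^J$ of experiments satisfying the pair condition determine $\mathbf B$ (Hyttinen et al., 2012, Section 3.1). Thus $\mathbf B=\tilde{\mathbf B}$, and the same display gives $q_U=\tilde q_U$.

It follows that $X=\tilde X$ outside a bounded set. Both maps satisfy Equation 2 with the same right-hand side, up to the sign of $\partial_jX_j$. This sign is constant and is fixed by $\mathbf B$. Integrating from the lower faces of a sufficiently large cube gives Equation 6 on that cube with $a=0$. Hence $X=\tilde X$, and $g_U=\tilde g_U$. Every variable lies in $U$ for some such $J$, so $g=\tilde g$. ∎

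## References

C. L. Benkard and S. Berry. On the nonparametric identification of nonlinear simultaneous equations models: Comment on Brown (1983) and Roehrig (1988). *Econometrica*, 74(5):1429–1440, 2006.

S. T. Berry and P. A. Haile. Identification of nonparametric simultaneous equations models with a residual index structure. *Econometrica*, 86(1):289–315, 2018.

G. Darboux. *Leçons sur les systèmes orthogonaux et les coordonnées curvilignes*. Gauthier-Villars, 2nd edition, 1910.

F. Eberhardt. Experimental indistinguishability of causal structures. *Philosophy of Science*, 80(5):684–696, 2013.

P. Forré and J. M. Mooij. Constraint-based causal discovery for non-linear structural causal models with cycles and latent confounders. In *Uncertainty in Artificial Intelligence*, 2018.

D. Gale and H. Nikaido. The Jacobian matrix and global univalence of mappings. *Mathematische Annalen*, 159:81–93, 1965.

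L. Hörmander. Differential equations without solutions. *Mathematische Annalen*, 140:169–173, 1960.

A. Hyttinen, F. Eberhardt, and P. O. Hoyer. Noisy-or models with latent confounding. In *Uncertainty in Artificial Intelligence*, 2011.

A. Hyttinen, F. Eberhardt, and P. O. Hoyer. Learning linear cyclic causal models with latent variables. *Journal of Machine Learning Research*, 13:3387–3439, 2012.

G. W. Imbens and W. K. Newey. Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica*, 77(5):1481–1512, 2009.

A. Kekić, S. H. Garrido Mejia, and B. Schölkopf. Learning joint interventional effects from single-variable interventions in additive models. In *International Conference on Machine Learning*, 2025.

R. L. Matzkin. Nonparametric estimation of nonadditive random functions. *Econometrica*, 71(5):1339–1375, 2003.

R. L. Matzkin. Identification in nonparametric simultaneous equations models. *Econometrica*, 76(5):945–978, 2008.

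E. Mokhtarian, S. Salehkaleybar, A. Ghassami, and N. Kiyavash. A unified experiment design approach for cyclic and acyclic causal models. *Journal of Machine Learning Research*, 24, 2023.

A. Nasr-Esfahany, M. Alizadeh, and D. Shah. Counterfactual identifiability of bijective causal models. In *International Conference on Machine Learning*, 2023.

J. Rauch. *Hyperbolic Partial Differential Equations and Geometric Optics*. American Mathematical Society, 2012.

S. Saengkyongam and R. Silva. Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. In *Uncertainty in Artificial Intelligence*, 2020.

M. G. Sethuraman and F. Fekri. Differentiable cyclic causal discovery under unmeasured confounders. In *Advances in Neural Information Processing Systems*, 2025.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
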